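# THE COST OF CONTROLS CONCENTRATING AT POINTS FOR THE HEAT EQUATION WITH A GENERIC POTENTIAL

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study the controlled equation

$$(1.1)\qquad \begin{cases} y_t-\Delta y+a(x)y=u\,1_{\omega_r} & \text{in } (0,T)\times\Omega,\\ y=0 & \text{on } (0,T)\times\partial\Omega,\\ y(0,x)=y_0(x) & \text{in } \Omega,\end{cases}$$

where $\Omega\subset\mathbf R^N$, $N\ge2$, and $\omega_r=\bigcup_{i=1}^nB(x_i,r)$ with $x_i\in\Omega$. It models diffusion with absorption rate $a$, driven by $n$ small sources.

Aniţa and Moroşanu [1] replace point sources by sources of small radius and show that the least $L^1$ tracking error converges as the radius tends to zero. Exact steering behaves differently. Every state can be brought to rest at time $T$ when $r>0$, but not by finitely many point sources. We ask how fast the necessary amplitude $\mathcal C(r)$ grows as $r\to0$. We prove that

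$$\log\mathcal C(r)=|\log r|^{\,2-\frac2N+o(1)}$$

in every smooth bounded domain, for almost every $a$ in a space of smooth functions that contains all Gevrey classes. One exceptional set of potentials serves for all fixed $T$ and all positions $x_i$. A prescribed potential, such as $a=0$, may be exceptional.

Section 2 gives the elementary lower bound and states the upper bound, which is the main result. Section 3 derives a stationarity condition that holds for almost every potential. In Section 4 we construct controls which do not excite the low modes. The proof is completed in Section 5.

For null controllability see [10], and for its failure from finitely many points see [5], Proposition 3.3. The limit $r\to0$ for $N=1$ is studied in [11]. The closest work is that of Laurent and Léautaud [8]. Their spectral inequality gives $\log\mathcal C(r)=O(|\log r|^2)$, and their eigenfunctions show that this order is attained at the centre of a disc with $a=0$. The same order appears on tori in [9]. We know of no published upper bound of smaller order for $N\ge2$.

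Our lower bound is a dimension count of the kind used for toral eigenfunctions in [4]. Qualitative generic properties are obtained by differentiating with respect to the operator in [12] and [15], and Section 3 is a quantitative form of this idea. For level spacing of random operators see [3].

**2. The optimal magnitude of concentrated controls.** In what follows $\Omega$ is bounded and connected, $\partial\Omega$ is of class $C^\infty$, $N\ge2$ and $\ell=\log(1/r)$. The control problem is

$(P_r)$ Minimize

$$\|u\|_{L^\infty((0,T)\times\omega_r)}$$

among all $u$ for which the solution $y\in C([0,T];L^1(\Omega))$ of (1.1) satisfies $y(T)=0$.

Let $\mathcal C(r)$ be the supremum of the value of $(P_r)$ over $\|y_0\|_{L^1(\Omega)}\le1$. Let $H=-\Delta+a$, with Dirichlet conditions. By duality, $\mathcal C(r)$ is the best constant in

$$(2.1)\qquad \|\varphi(T)\|_{L^\infty(\Omega)}\le\mathcal C(r)\int_0^T\!\!\int_{\omega_r}|\varphi|\,dxdt,\qquad \varphi(t)=e^{-tH}\varphi_0 .$$

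The potentials belong to the Banach space

$$\mathcal G=\Big\{a\in C^\infty(\overline\Omega;\mathbf R);\ \sup_\alpha e^{-|\alpha|^2}\|\partial^\alpha a\|_\infty<\infty\Big\}.$$

Fix a cube $(-l_0,l_0)^N\supset\overline\Omega$. For $\nu\in\mathbf Z^N$ put

$$e_\nu(x)=\cos\frac{\pi\nu\cdot x}{l_0}+\sin\frac{\pi\nu\cdot x}{l_0},\qquad \sigma_\nu=\exp(-\log^2(2+|\nu|)).$$

The $e_\nu$ form an orthogonal basis on the cube. Let $\xi_\nu$ be independent and uniformly distributed in $[-1,1]$.

**Definition.** *A property holds for almost every $a\in\mathcal G$ if, for every $a_0\in\mathcal G$ and $\delta_0>0$, it holds with probability one for*

$$(2.2)\qquad a=a_0+\delta_0\sum_\nu\sigma_\nu\xi_\nu e_\nu .$$

**Remark.** Since $\|e_\nu\|_{\mathcal G}\le C\sigma_\nu^{-1/3}$, the series converges normally in $\mathcal G$. Such a property is therefore prevalent in the sense of [6], and in particular dense.

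Adding a constant to $a$ changes $\log\mathcal C(r)$ by a bounded amount. We may thus assume $a\ge0$ for all values of the $\xi_\nu$.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $H$, let $\phi_j$ be real orthonormal eigenfunctions, and let $E_\Lambda$ be the complex span of those with $\lambda_j\le\Lambda$. The positive constants $c,C$ do not depend on $r$ or $\Lambda$. For large $\Lambda$,

$$(2.3)\qquad c\Lambda^{N/2}\le\dim E_\Lambda\le C\Lambda^{N/2},\qquad \|\psi\|_{C^1(\overline\Omega)}\le\Lambda^C\|\psi\|\quad(\psi\in E_\Lambda).$$

We need one interior estimate. Suppose $\Delta F=(a-\Lambda z)F$ in $B(y,s)\subset\Omega$, where $|z|\le9$ and $s\le\min(e^{-\kappa},1/\Lambda)$. Then

$$(2.4)\qquad |\partial^\alpha F(y)|\le(C\kappa/s)^{|\alpha|}\sup_{B(y,s)}|F|\qquad(|\alpha|\le\kappa).$$

Indeed, after rescaling to the unit ball, the derivatives of the coefficient up to order $\kappa$ are bounded by $C$. Let $b_j$ be the supremum of the derivatives of order $j$ on the ball of radius $1-j/2\kappa$. The gradient estimate gives $b_{j+1}\le C\kappa b_j+C\sum_i\binom jib_i$, and (2.4) follows by induction. Suprema of solutions are bounded in the usual way by $L^2$ averages over larger balls.

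**Theorem 2.1.** *For every $a\in\mathcal G$, $T>0$ and $x_1,\dots,x_n\in\Omega$ there is $c>0$ such that $\log\mathcal C(r)\ge c\,\ell^{2-2/N}$ for all small $r$.*

**Proof.** For $N=2$ take $\varphi_0=\phi_1$ in (2.1). For $N\ge3$ set

$$\Lambda=c_0\ell^{2-2/N},\qquad b_0=\lceil e^2\Lambda T\rceil,\qquad \kappa=\lceil4\Lambda T/\ell\rceil .$$

Impose on $\psi\in E_\Lambda$ the conditions

$$\partial^\alpha H^b\psi(x_i)=0\qquad(i\le n,\ \ b<b_0+\kappa,\ \ |\alpha|<\kappa,\ \ \alpha_N\le1).$$

There are at most $C\Lambda^N\ell^{1-N}=Cc_0^{N/2}\Lambda^{N/2}$ of them. If $c_0$ is small, (2.3) gives a solution with $\|\psi\|=1$. Use $\partial_N^2=a-H-\sum_{j<N}\partial_j^2$ and induction on $\alpha_N$. It follows that $H^b\psi$ vanishes to order $\kappa$ at every $x_i$, for all $b<b_0$.

For $0\le t\le T$ let $\psi_t=\sum_{b<b_0}(-tH)^b\psi/b!$. Then

$$\|e^{-tH}\psi-\psi_t\|\le(\Lambda T)^{b_0}/b_0!\le e^{-2\Lambda T},$$

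and so $\|\psi_t\|\le2$. We apply (2.4) to each eigenfunction. Since $\kappa=o(\ell)$, Taylor's formula gives on $\omega_r$

$$|\psi_t|\le\Lambda^C(C\kappa\Lambda e^\kappa r)^\kappa\le r^{\kappa/2}\le e^{-2\Lambda T}.$$

But $\|e^{-TH}\psi\|\ge e^{-\Lambda T}$. Hence $\mathcal C(r)\ge ce^{\Lambda T}$. ∎

Our main result is that this exponent is almost always the true one.

**Theorem 2.2.** *For almost every $a\in\mathcal G$ the following holds. For all $T>0$, $n\ge1$ and $x_1,\dots,x_n\in\Omega$ there is $r_0>0$ such that*

$$\log\mathcal C(r)\le C\,\ell^{2-2/N}(\log\ell)^7\qquad(0<r<r_0).$$

*Consequently*

$$\lim_{r\to0}\frac{\log\log\mathcal C(r)}{\log\log(1/r)}=2-\frac2N .$$

**3. Perturbed problems. Stationarity conditions.** To a large integer $\Lambda$ we attach the parameters

$$L=\log\Lambda,\qquad X=\Lambda/L^3,\qquad D=\lceil XL\rceil,\qquad k=\lfloor X/L^2\rfloor,$$

$$m=\big\lceil(\Lambda^{N/2-1}L^6)^{1/(N-1)}\big\rceil,\qquad h=e^{-X/m},\qquad\rho=1/\Lambda .$$

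They satisfy

$$(3.1)\qquad m\ge L^2,\qquad m^2L^2=o(X),\qquad \sqrt\Lambda\,L+mL^2=o(\log(1/h)).$$

A *test ball* is a ball $\omega=B(x_0,h)$ with $x_0\in h\mathbf Z^N\cap\Omega$ and $\operatorname{dist}(x_0,\partial\Omega)\ge20\rho$. Put $K=H/\Lambda$, $z_j=\lambda_j/\Lambda$ and

$$\mathcal O(\psi)=\max_{0\le b\le D}\|K^b\psi\|_{L^2(\omega)} .$$

In the frequency variable, a control is a polynomial $u(z)=\sum_{b\le D}u_bz^b$ with $u_b\in L^2(\omega;\mathbf C)$, extended by zero. Its norm is $\|u\|=(\sum\|u_b\|^2)^{1/2}$, and its state is

$$Y^u(z)=(z-K)^{-1}u(z).$$

We call $u$ *silent* on a set $I$ of indices if $\int u(z_j)\phi_j\,dx=0$ for $j\in I$. If these eigenvalues are simple, $Y^u$ extends holomorphically to them.

The next theorem says that, generically, a nearly invisible state and the state of a silent control are nearly orthogonal under every perturbation of the potential.

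**Theorem 3.1.** *For almost every $a\in\mathcal G$ there is $C_1$ such that the following hold for all large integers $\Lambda$.*

*(i) $\lambda_{j+1}-\lambda_j\ge g:=e^{-C_1L^2}$ whenever $\lambda_j\le10\Lambda$.*

*(ii) Let $\omega$ be a test ball and $I$ a set of consecutive indices with $z_j\le9$. Let $\psi=\sum_{j\in I}c_j\phi_j$ and let $u$ be silent on $I$. Then $R=\sum_{j\in I}c_jY^u(z_j)\phi_j$ satisfies*

$$(3.2)\qquad\Big|\int_\Omega e_\nu R\,dx\Big|\le e^X\sigma_\nu^{-3}\|u\|\big(\mathcal O(\psi)+e^{-D}\|\psi\|\big)\qquad(\nu\in\mathbf Z^N).$$

**Proof.** Both statements come from the fact that the graph of a holomorphic family of operators can turn quickly only on a small set. This is a version of the classical lemma on the logarithmic derivative.

**Lemma 3.1.** *Let $E,F$ be Hilbert spaces with $\dim E=d<\infty$. Let $A(t):E\to F$ be holomorphic for $|t|<4$, with $\|A(t)\|\le e^S$, $S\ge1$. Let $e^{-S}\le\delta\le1$ and $0<\eta<1$. For $t\in[-1,1]$ outside a set of measure at most $\eta$, and for all $v\in E$, $u\in F$,*

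$$|\langle A'v,u\rangle|\le C(dS/\eta)^2\big(\|Av\|+\delta\|v\|\big)\big(\|u\|+\delta^{-1}\|A^*u\|\big).$$

**Proof.** Let $G(t)v=(A(t)v,\delta v)$ and $W=Gv_1\wedge\dots\wedge Gv_d$, where $(v_i)$ is an orthonormal basis. The function $\log\|W\|$ is subharmonic and has modulus at most $2dS$. In $|t|<3$ it is the sum of the logarithmic potential of a positive measure of mass at most $CdS$ and of a harmonic function. The gradient of the latter is at most $CdS$ for $|t|\le2$.

For $0<s<1$ we have $\int_{-1}^1\log(1+s/|t-\zeta|)\,dt\le C\sqrt s$, uniformly in $\zeta$. Therefore

$$\int_{-1}^1\Big(\sup_{|t'-t|\le s}\log\|W(t')\|-\log\|W(t)\|\Big)dt\le CdS\sqrt s .$$

Take $s=(\eta/CdS)^2$. Outside a set of measure $\eta$ the integrand is at most $1$, and Cauchy's inequality gives $\|W'(t)\|\le es^{-1}\|W(t)\|$.

At such a point change the basis so that the $G(t)v_i$ are orthonormal. This multiplies $W$ by a constant. Let $P$ be the projection onto the orthogonal complement of the range of $G(t)$. The part of $W'$ orthogonal to $W$ has squared norm $\sum_i\|PG'v_i\|^2$. Hence $\|PG'v\|\le es^{-1}\|Gv\|$ for all $v$. Finally, $G'v=(A'v,0)$, and $(u,-\delta^{-1}A^*u)$ is orthogonal to the range of $G$. ∎

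We return to the proof of Theorem 3.1. Fix $\nu$ and all the variables in (2.2) except $\xi_\nu$. Given $0<\beta\le1$, cut $[-1,1]$ into equal intervals of half-length $s\in[\beta^2/2\Lambda^2,\beta^2/\Lambda^2]$. On each of them

$$H(t)=H(0)+t\,s\delta_0\sigma_\nu e_\nu,\qquad -1\le t\le1 .$$

Suppose that a circle centred on the real axis and contained in $|\lambda|\le C\Lambda$ is at distance at least $\beta$ from the spectrum of $H(0)$. Its Riesz projection $\Pi(t)$ is holomorphic for $|t|<4$, with $\|\Pi'\|\le C/\Lambda$.

Let $U$ be Kato's transformation function, defined by $U'=[\Pi',\Pi]U$ and $U(0)=1$ ([7], II.4.2 and VII.1.3). It maps $\operatorname{Ran}\Pi(0)$ onto $\operatorname{Ran}\Pi(t)$, is unitary for real $t$, and satisfies $\|U^{\pm1}\|\le2$. On $\operatorname{Ran}\Pi(0)$ the operator $M=U^{-1}HU$ satisfies

$$M'=U^{-1}\Pi H'U,\qquad \|M\|\le C\Lambda .$$

We also fix $\chi\in C_0^\infty(B(0,1))$ with $\chi\ge0$, $\int\chi=1$ and $|\hat\chi(\xi)|\le Ce^{-|\xi|^{1/2}}$. Put $\chi_{y,b}=b^{-N}\chi((\cdot-y)/b)$. For $B(y,b)\subset\Omega$, $b\le1/2$ and $f\in L^1(\Omega)$,

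$$(3.3)\qquad\Big|\int\chi_{y,b}f\Big|\le e^{C\log^2b}\,\sup_\nu\sigma_\nu^3\Big|\int_\Omega e_\nu f\Big| .$$

To see this, expand $\chi_{y,b}$ in the basis $(e_\nu)$ and split the sum at $|\nu|=b^{-2}$.

*Proof of (i).* Take $\beta=\Lambda^{-N}$. By (2.3) there is an admissible circle which encloses all the eigenvalues up to $11\Lambda$. Apply Lemma 3.1 to $A(t)Z=[M(t),Z]$, acting on matrices with the Hilbert–Schmidt norm. We take $S=\Lambda^2$, $\delta=g$ and $\eta=\Lambda^{-2}\sigma_\nu$. Summed over $\nu$, the exceptional probability is at most $C\Lambda^{-2}$.

Outside the exceptional event suppose that $\lambda_j\le10\Lambda$ and $\lambda_{j+1}-\lambda_j<g$. Put $\Phi=\phi_j+\mathrm i\phi_{j+1}$, so that $\int\Phi^2=0$. Let $Z$ be the orthogonal projection onto $\Phi$, and let $Z_1v=(\int v\Phi)\Phi$. Then $[Z,Z_1]=Z_1$, and the commutators of $H$ with $Z$ and $Z_1^*$ are $O(g)$. Since

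$$\operatorname{tr}([H',Z]Z_1)=\int H'\Phi^2,$$

the lemma gives $|\int e_\nu\Phi^2|\le\Lambda^C\sigma_\nu^{-3}g$ for all $\nu$.

On the other hand $|\Phi(y)|\ge|\Omega|^{-1/2}$ at some point $y$. By (2.3), $|\int\chi_{y,b}\Phi^2|\ge c$ for a suitable $b=\Lambda^{-C}$. The ball $B(y,b)$ lies in $\Omega$ because $\Phi$ vanishes on $\partial\Omega$. Now (3.3) gives $c\le ge^{CL^2}$, with $C$ independent of $C_1$. This is false if $C_1$ is large.

*Proof of (ii).* Fix $\omega$ and $I$, and take $\beta=g/4$. We need only consider intervals that contain a value of $\xi_\nu$ for which (i) holds and $z_j\le9$ on $I$. On such an interval an admissible circle encloses exactly the eigenvalues with indices in $I$. Apply Lemma 3.1 to

$$A(t)v=\big(K(t)^bU(t)v|_\omega\big)_{b\le D},$$

with $S=\Lambda^2$, $\delta=e^{-D}$ and $\eta=h^{2N}\sigma_\nu$.

The pairing of $Av$ with $\bar u=(\bar u_b)$ is

$$\frac1{2\pi\mathrm i}\oint\int_\Omega u(z)\,(z-K)^{-1}Uv\,dx\,dz .$$

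Suppose that $u$ is silent on $I$ at a real parameter $t$, and that $U(t)v=\psi$. Then $A(t)^*\bar u=0$. Differentiate the pairing at $t$, keeping $u$ and $v$ fixed. The term containing $U'$ vanishes, since $Y^u$ is holomorphic inside the contour. The other term is

$$\frac1{2\pi\mathrm i}\oint\int_\Omega Y^u(z)\,K'\,(z-K)^{-1}\psi\,dx\,dz=\frac{s\delta_0\sigma_\nu}\Lambda\int_\Omega e_\nu R\,dx .$$

We obtain (3.2) with the factor $\Lambda^Cg^{-2}h^{-4N}$, which is at most $e^X$.

There are at most $Ch^{-N}\Lambda^N$ pairs $(\omega,I)$. The exceptional probability is thus at most $Ch^N\Lambda^N$. The Borel–Cantelli lemma finishes the proof. ∎

From now on $a$ is a fixed potential with properties (i) and (ii), and $\omega=B(x_0,h)$ is a test ball. Let $\mathcal B$ be a ball of radius $\rho$ whose centre is at distance $5\rho$ from $x_0$. Its concentric dilates are denoted by $2\mathcal B$ and $3\mathcal B$. All estimates below are uniform in $\omega$.

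**Lemma 3.2.** *In the situation of (ii), assume that $\|\psi\|=1$, $\|u\|\le1$, and $\|Y^u(z_j)\|\le e^X$ whenever $c_j\ne0$. If $\mathcal O(\psi)\le e^{-\theta X}$ with $1\le\theta\le L$, then*

$$|R|\le e^{(C-c\theta)X}\quad\text{in }2\mathcal B,$$

*where $c,C$ do not depend on $\theta$.*

**Proof.** Let $\kappa=\lfloor c_1\sqrt{\theta X}\rfloor$ and $b=e^{-3\kappa}$. By (2.4), the derivatives of $R$ of order $\kappa$ are at most $e^{2X+2\kappa^2}$ in $3\mathcal B$. Hence, for $y\in2\mathcal B$ and $|v|\le1$,

$$\Big|\sum_{i=0}^\kappa(-1)^i\binom\kappa iR(y+ibv)\Big|\le e^{2X-\kappa^2/2}.$$

Integrate against $\chi(v)$, and estimate the terms with $i\ge1$ by (3.2) and (3.3). We get

$$|R(y)|\le e^{2X-\kappa^2/2}+e^{X-\theta X+C\kappa^2}.$$

It remains to take $c_1$ small. ∎

**4. Construction of silent controls.** In this section "silent" means silent on $I_0=\{j;\ z_j\le9\}$. We show that silent controls can produce one and the same polynomial in $z$ at each point of a fine net in $\mathcal B$.

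**Theorem 4.1.** *Let $\theta$ be a sufficiently large constant and $\varepsilon=e^{-\theta X}$. For large $\Lambda$ there is a monic polynomial $p$ of degree at most $k$ with the following property. Every point of $\mathcal B$ is within distance $Nh$ of a point $y$ for which some silent $u$, with $\deg u\le D$ and $\|u\|\le1$, satisfies*

$$(4.1)\qquad\|Y^u(z)\|\le1,\qquad|Y^u(z,y)-\varepsilon^4p(z)^{24}|\le C\varepsilon^5\qquad(0\le z\le1).$$

**Proof.** The obstruction is a common approximate zero $z$ of the functions $Y^u(\cdot,y)$. At a suitable $y$, such a zero persists along a complex hypersurface. It then imposes about $m^{N-1}$ conditions on $u(z)$. Silent controls have codimension only $O(\Lambda^{N/2})$, so there are few such $z$. Two lemmas make this precise.

A *graph through $y$ of radius $b$* is a map which, after a permutation of the coordinates, has the form $\gamma(s)=y+(s,f(s))$. Here $f$ is holomorphic on the polydisc $|s_i|\le b$ of $\mathbf C^{N-1}$, with $f(0)=0$ and $|\partial_if|\le2$.

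Let $\gamma$ be a graph of radius $h^2$, and let $P$ be a polynomial of degree at most $m$ in $N-1$ variables. Put

$$\mu_P(F)=P(\partial_s)(F\circ\gamma)(0).$$

For a smooth $F$ the composition is that of Taylor series. Let $|P|$ be the sum of the moduli of the coefficients of $P$. When $F$ is a polynomial, Cauchy's inequalities give

$$(4.2)\qquad|\mu_P(F)|\le m!\,h^{-2m}|P|\sup|F\circ\gamma|\le e^{3X}|P|\sup|F\circ\gamma| .$$

**Lemma 4.1.** *Let $y\in2\mathcal B$, $|z|\le2$, and let $\gamma$ be a graph through $y$ of radius $h^2$. On a subspace of codimension at most two in the space of polynomials $P$ there is a linear map $P\mapsto w_P\in L^2(\omega)$ such that*

$$\|w_P\|\ge e^{-C_2X}|P|,\qquad\mu_P(Y)=\int_\omega fw_P\,dx .$$

*The identity holds whenever $Y\in D(H)$ and $(z-K)Y=f\in L^2(\omega)$.*

**Proof.** Place the origin at $y$ and write $\|v\|_\tau=\||x|^\tau v\|_{L^2}$. For $\tau+N/2\in\frac12+\mathbf Z$ we have the classical Carleman inequality

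$$(4.3)\qquad\|v\|_\tau\le4\|\Delta v\|_{\tau+2},\qquad v\in C_0^\infty(\mathbf R^N\setminus\{0\}).$$

Moreover $\Delta$ has a right inverse on $\mathbf R^N\setminus\{0\}$ with the same bound. Indeed, under the Mellin transform $|x|^2\Delta$ acts on spherical harmonics of degree $l$ as multiplication by $(\beta-l)(\beta+l+N-2)$, where $\operatorname{Re}\beta=-\tau-N/2$. Each factor has modulus at least $1/2$. On balls of radius $O(\rho)$ the coefficient $a-\Lambda z$ is a small perturbation, because $\rho^2|a-\Lambda z|\le C/\Lambda$.

Let $\mathcal A=\{\rho/4<|x|<\rho\}$. Let $\chi_0$ be a standard cut-off equal to $1$ for $|x|\le\rho/2$ and to $0$ for $|x|\ge3\rho/4$. Let $z_j$ be an eigenvalue nearest to $z$, and define the distribution

$$w=\sum_{i\ne j}\frac{\mu_P(\phi_i)}{z-z_i}\,\phi_i .$$

We impose the two linear conditions

$$\mu_P(\phi_j)=0,\qquad\int(1-\chi_0)w\phi_j\,dx=0 .$$

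The first gives $(z-K)w=\mu_P$, and it gives the required identity for $w_P=w|_\omega$. Away from the origin $w$ is smooth, and it vanishes on $\partial\Omega$. It is a combination of derivatives of order at most $m$ of a Green function, so $w=O(|x|^{-m-N})$ as $x\to0$.

We first compare $w$ on $\omega$ and on $\mathcal A$. The growth bound allows us to apply (4.3) to $\chi_0w$ with $\tau\in[m+N+1,m+N+2]$. By Caccioppoli's inequality,

$$\|w\|_{L^2(\rho/8<|x|<\rho)}\le C^m\|w\|_{L^2(\mathcal A)} .$$

The function $(1-\chi_0)w$ is orthogonal to $\phi_j$, and $z-K$ maps it to $-\Lambda^{-1}[\Delta,\chi_0]w$. By (i), its norm is at most $\Lambda^Cg^{-1}\|w\|_{L^2(\mathcal A)}$. Since $m\ge L^2$, we obtain

$$\|w\|_{L^2(\rho/8<|x|<10\rho)}\le e^{Cm}\|w\|_{L^2(\mathcal A)} .$$

With negative $\tau$, (4.3) yields the usual three-ball inequalities. A chain of a bounded number of balls in the last annulus gives

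$$\|w\|_{L^2(B(x_0,\rho/8))}\ge e^{-Cm}\|w\|_{L^2(\mathcal A)}.$$

Apply (4.3) once more, centred at $x_0$, with $\tau$ a large negative multiple of $m$ up to a bounded term, and with cut-offs at the radii $h$ and $\rho$. The outer term is absorbed, and we find

$$(4.4)\qquad\|w\|_{L^2(\omega)}\ge h^{Cm}\|w\|_{L^2(\mathcal A)}=e^{-CX}\|w\|_{L^2(\mathcal A)} .$$

We next bound $w$ on $\mathcal A$ from below. If $\Delta F=(a-\Lambda z)F$ in $B(0,\rho)$, then

$$(4.5)\qquad|\mu_P(F)|=\Lambda^{-1}\Big|\int w\,[\Delta,\chi_0]F\Big|\le\Lambda^C\|w\|_{L^2(\mathcal A)}\|F\|_{L^2(B(0,\rho))} .$$

Let $P_l$ be the homogeneous parts of $P$, and choose $l$ so that $h^{-3l}|P_l|$ is maximal. Let $b$ be the gradient at $0$ of the function defining $\gamma$. By Cauchy's inequalities there is $\eta\in\mathbf C^{N-1}$ with

$$|\eta-\bar b|\le1/2,\qquad|P_l(\eta)|\ge C^{-m}|P_l| .$$

The vector $\zeta=(\eta-tb,t)$ satisfies $\zeta\cdot\zeta=0$ if

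$$(1+b\cdot b)t^2-2(b\cdot\eta)t+\eta\cdot\eta=0 .$$

Either $|1+b\cdot b|\ge1/2$, or else $|b|^2\ge1/2$ and $|b\cdot\eta|\ge1/8$. In both cases there is a root with $|t|\le C$. For this root $F_0(x)=(\zeta\cdot x)^l$ is harmonic.

Use the right inverse with $\tau=-l-N/2-1/2$ and a Neumann series to solve

$$\Delta v=1_{B(0,\rho)}(a-\Lambda z)(F_0+v),\qquad\|v\|_\tau\le C^m .$$

Then $F=F_0+v$ solves the homogeneous equation in the punctured ball. It satisfies $|F(x)|\le C^m|x|^l$ for $|x|\le\rho/2$, so the singularity is removable. Its Taylor series begins with $F_0$.

Consequently $\mu_{P_i}(F)=0$ for $i<l$, and $\mu_{P_l}(F)=l!\,P_l(\eta)$. By (2.4) with radius $h$, the Taylor polynomial of $F$ of degree $m$ is at most $m^{Cm}h^{2l}$ on the graph. Thus, for $i>l$,

$$|\mu_{P_i}(F)|\le m^{Cm}h^{2l-2i}|P_i|\le m^{Cm}h^{i-l}|P_l| .$$

By (3.1) these terms are negligible compared with $C^{-m}|P_l|$. Since $|P_l|\ge h^{3m}\max_i|P_i|$, we get

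$$|\mu_P(F)|\ge h^{4m}|P|=e^{-4X}|P| .$$

Together with (4.4) and (4.5), this proves the lemma. ∎

The second lemma is an elementary instance of the idea of complex cells [2].

**Lemma 4.2.** *Let $F_1,\dots,F_J$ be nonzero polynomials on $\mathbf C\times\mathbf C^N$, with $\sum_j(1+\deg F_j)\le\mathcal N$ and $\mathcal N\ge10N$. There is $y\in[-1,1]^N$ with the following property. For every $z\in\mathbf C$ there is a graph $\gamma$ through $y$, of radius $\mathcal N^{-C}$, on which*

$$|F_j(z,\gamma(s))|\le e^3|F_j(z,y)|\qquad(j\le J).$$

*Here $C$ depends only on $N$.*

**Proof.** Let $F(z,x)$ be the squarefree part of $\prod F_j$, and let $\zeta_i(x)$ be its roots in $z$. Consider three kinds of algebraic functions $w(x)$: the leading coefficients in $z$ of the $F_j$, the differences $\zeta_i-\zeta_{i'}$, and the first derivatives of the $\zeta_i$. The last two kinds are roots in $w$ of the nonzero polynomials

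$$\operatorname{Res}_z\big(F(z,x),F(z+w,x)\big),\qquad\operatorname{Res}_z\big(F,\,wF_z+F_{x_i}\big).$$

Take a product and remove the factors $w$. We obtain one equation $\Xi(w,x)=0$, of degree at most $\mathcal N^C$ and with $\Xi(0,\cdot)\not\equiv0$. It is satisfied by all those functions $w$ which do not vanish identically.

Let $Q(x)$ be the product of $\Xi(0,x)$ with the leading coefficient and the discriminant of $F$ in $z$. If there are no roots, the resultants and the discriminant are omitted.

For a polynomial $q$ of one variable, $|q'|>V|q|$ is possible only within distance $\deg q/V$ of a root. Apply this on coordinate lines to all the derivatives of $Q$. For a suitable $V=\mathcal N^C$ we find $y\in[-1,1]^N$ with

$$Q(y)\ne0,\qquad|\partial^\alpha Q(y)|\le V^{|\alpha|}|Q(y)|\quad\text{for all }\alpha .$$

So $Q$ has no zero in a complex ball of radius $\mathcal N^{-C}$ about $y$. In this ball the roots are holomorphic, and each $w\not\equiv0$ has no zeros.

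On a complex line where $w$ is not constant, it takes all but finitely many values at most $\deg\Xi$ times. The image of $\log w$ therefore contains no disc of radius $\pi(\deg\Xi+2)$. Bloch's theorem gives $|\nabla w|\le\mathcal N^C|w|$ on the half ball. On a smaller ball, still of radius $\mathcal N^{-C}$, all our functions satisfy

$$(4.6)\qquad|w(x)-w(y)|\le|w(y)|/\mathcal N .$$

Given $z$, let $\zeta_0$ be a root with $\zeta_0(y)$ nearest to $z$. If $\zeta_0$ is constant, or if there are no roots, take a flat graph. Otherwise solve $\zeta_0(x)=\zeta_0(y)$ for the variable with the largest partial derivative at $y$. By (4.6) this gives a graph of the required radius.

For $x$ on the graph, apply (4.6) to $\zeta_0-\zeta_i$. Since $|\zeta_0(y)-\zeta_i(y)|\le2|z-\zeta_i(y)|$, we get

$$|z-\zeta_i(x)|\le(1+2/\mathcal N)\,|z-\zeta_i(y)| .$$

Multiply over the roots of $F_j$, and use (4.6) for its leading coefficient. ∎

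We resume the proof of Theorem 4.1. Let $\mathcal S$ be the Hilbert space of silent controls of degree at most $k$. For $u\in\mathcal S$ the state $Y^u$ is holomorphic for $|z|<9$. Some circle about $0$ with radius in $(8,9)$ is at distance at least $\Lambda^{-N}$ from the spectrum of $K$. By the maximum principle,

$$\|Y^u(z)\|\le\Lambda^C9^k\|u\|\qquad(|z|\le8).$$

By (2.4) and (3.1), the $x$-derivatives of $Y^u$ up to order $\lceil mL\rceil$ are at most $e^X\|u\|$ on $\{|z|\le8\}\times2\mathcal B$.

Fix $y'\in\mathcal B$. Let $\widetilde Y^u$ be the Taylor polynomial of $Y^u$ at $(0,y')$, of degree $D$ in $z$ and $\lceil mL\rceil-1$ in $x$. For $|z|\le2$, real $x$ with $|x-y'|\le Nh$, and $|\alpha|\le m$,

$$(4.7)\qquad|\partial_x^\alpha(Y^u-\widetilde Y^u)|\le Ce^X\big(4^{-D}+(Ch)^{mL-m}\big)\|u\|\le e^{-D/2}\|u\| .$$

Let $u_1,\dots,u_J$ be an orthonormal basis of the orthogonal complement in $\mathcal S$ of the kernel of $u\mapsto\widetilde Y^u$. Then $J\le\Lambda^C$. Apply Lemma 4.2 to the $\widetilde Y^{u_j}$ in the variable $(x-y')/h$. It provides a point $y$ with $|y-y'|\le Nh$, and its graphs have radius at least $h^2$ in the original variable.

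Call $z$ *bad* if $|z|\le2$ and, for some $y'\in\mathcal B$ with its associated $y$ and $u_j$,

$$(4.8)\qquad\sum_j|Y^{u_j}(z,y)|^2\le\varepsilon^2 .$$

Let $z$ be bad. By (4.7) and Lemma 4.2, $|\widetilde Y^u(z,\cdot)|\le C\varepsilon\|u\|$ on a graph through $y$, for all $u\in\mathcal S$. By (4.2) and (4.7),

$$|\mu_P(Y^u(z))|\le Ce^{3X}\varepsilon|P|\,\|u\| .$$

Take $\theta\ge4(C_2+4)$. Lemma 4.1 gives a space $\mathcal W(z)\subset L^2(\omega)$, of dimension at least $cm^{N-1}$, such that

$$(4.9)\qquad\Big|\int u(z)w\,dx\Big|\le\varepsilon^{3/4}\|u\|\,\|w\|\qquad(u\in\mathcal S,\ w\in\mathcal W(z)).$$

Let $\zeta_0,\dots,\zeta_k$ be distinct bad points, with Lagrange polynomials $l_i$. We have

$$(k+1)\,cm^{N-1}\ge c\Lambda^{N/2}L>|I_0| .$$

Hence $\mathcal S$ contains a nonzero element $u=\sum_il_i(z)\bar w_i$ with $w_i\in\mathcal W(\zeta_i)$. By (4.9), $\|w_i\|\le\varepsilon^{3/4}\|u\|$. Bounding the coefficients of the $l_i$, we deduce that

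$$\min_i\prod_{j\ne i}|\zeta_i-\zeta_j|\le(k+1)3^k\varepsilon^{3/4}.$$

Choose the points so that the modulus of their Vandermonde determinant is at least half its supremum over bad points. Let $i$ attain the minimum, and put $p(z)=\prod_{j\ne i}(z-\zeta_j)$. Replacing $\zeta_i$ by any bad point $z$ shows that $|p(z)|\le2|p(\zeta_i)|$. Thus

$$(4.10)\qquad|p(z)|\le\varepsilon^{1/2}\quad\text{for every bad }z .$$

If there are at most $k$ bad points, let $p$ be the monic polynomial vanishing exactly at them. In either case $|p|\le4^k$ for $|z|\le2$.

We now use Skoda's division theorem [14] in one variable, in the following form. Let $f=(f_0,\dots,f_J)$ and $\Theta$ be holomorphic in the disc $|z|<2$, with $|\Theta|\le|f|\le1$ for the Euclidean norm. Then $\Theta^3=\sum q_jf_j$, where the $q_j$ are holomorphic and $\int\sum|q_j|^2\le8\pi$.

For a given $y'$, with its associated $y$ and $u_j$, take

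$$f_0=\varepsilon^5,\qquad f_j=e^{-2X}Y^{u_j}(\cdot,y),\qquad\Theta=\varepsilon^{4/3}p^8 .$$

Where (4.8) holds, (4.10) gives $|\Theta|\le f_0$. Elsewhere $|\Theta|\le e^{-2X}\varepsilon\le|f|$. So the theorem applies.

Let $\tilde q_j$ be the Taylor polynomial of $q_j$ of degree $\lfloor D/2\rfloor$. The sum of the moduli of its coefficients is at most $C$, and $|q_j-\tilde q_j|\le C(2/3)^{D/2}$ for $|z|\le1$. The control

$$u=e^{-2X}\sum_{j\ge1}\tilde q_ju_j$$

is silent, has degree at most $D$ and has norm at most $1$. Since $Y^{qu_j}=qY^{u_j}$ for a scalar polynomial $q$, it satisfies (4.1). ∎

**5. Proof of Theorem 2.2.** We use the spectral inequality of [8] (Theorem 1.15 and the comment following it). On a compact Riemannian manifold with boundary, a sum $\psi$ of Dirichlet eigenfunctions with eigenvalues at most $\Lambda$ satisfies

$$\|\psi\|\le e^{C(1+\sqrt\Lambda)(1+\log(1/s))}\|\psi\|_{L^2(B(x,s))}\qquad(0<s\le1),$$

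uniformly in $x$.

To include the potential, let $v>0$ solve $\Delta v=av$ with $v=1$ on $\partial\Omega$. The functions $\phi_j/v$ are Dirichlet eigenfunctions, with eigenvalues $\lambda_j$, on $\overline\Omega\times S^1$ with the metric $dx^2+v^4d\vartheta^2$. In view of (3.1) we obtain

$$(5.1)\qquad\|\psi\|\le h^{-1/3}\sup_{\mathcal B}|\psi|\qquad(\psi\in E_\Lambda).$$

*Step 1. Single eigenfunctions.* We claim that

$$(5.2)\qquad\|\phi_j\|_{L^2(\omega)}\ge e^{-C_3X}\qquad(\lambda_j\le\Lambda).$$

Suppose that $\mathcal O(\phi_j)=\|\phi_j\|_{L^2(\omega)}\le e^{-\theta X}$. By (5.1) and (2.3), $|\phi_j|\ge h$ on some ball $B(y,h)$ with $y\in\mathcal B$.

Apply Lemma 4.1 with $z=z_j$ and a flat graph through $y$. Choose $P\ne0$ with $\int\bar w_P\phi_j=0$. The constant control $u=\bar w_P/\|w_P\|$ is silent on $\{j\}$, and $\|Y^u(z_j)\|\le\Lambda/g$. Lemma 3.2 gives $|Y^u(z_j)|\le e^{(C-c\theta)X}$ on $B(y,h)$. By (2.4),

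$$e^{-C_2X}|P|\le\|w_P\|=|\mu_P(Y^u(z_j))|\le e^{(C-c\theta)X}|P| .$$

This is impossible for a large constant $\theta$, which proves (5.2).

*Step 2. Sums of eigenfunctions.* We claim that

$$(5.3)\qquad\|\psi\|\le e^D\mathcal O(\psi)\qquad(\psi\in E_\Lambda).$$

Suppose that $\psi=\sum c_j\phi_j\in E_\Lambda$ has $\|\psi\|=1$ and $\mathcal O(\psi)\le e^{-D}$. Fix a large constant $\theta$, take $\varepsilon$ and $p$ from Theorem 4.1, and put $\psi_1=p(K)^{24}\psi$. The constants $C$ in this step do not depend on $\theta$.

For each pair $(y,u)$ of that theorem, use Lemma 3.2 with $I=I_0$ and with $L$ in place of $\theta$. For large $\Lambda$ it gives

$$\Big|\sum c_jY^u(z_j,y)\phi_j(y)\Big|\le\varepsilon^5 .$$

By (4.1), $|\psi_1(y)|\le\Lambda^C\varepsilon$. These points $y$ are $Nh$-dense in $\mathcal B$. Hence (2.3) and (5.1) yield

$$\|\psi_1\|\le h^{-1/3}\Lambda^C\big(\varepsilon+h\|\psi_1\|\big),$$

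and so $\|\psi_1\|\le e^X\varepsilon$.

Let $I_1$ be the set of $j$ for which $z_j\le1$ and $z_j$ is at distance less than $g/2\Lambda$ from a root of $p$. By (i), $|I_1|\le k$. For the other $z_j\le1$,

$$|p(z_j)|^{24}\ge(g/2\Lambda)^{24k}\ge e^{-CX}.$$

The part of $\psi$ outside $I_1$ thus has norm at most $e^{CX}\varepsilon$. In particular $|c_j|\ge1/(2\sqrt k)$ for some $j\in I_1$.

Apply $\prod_{i\in I_1\setminus\{j\}}(K-z_i)$ to $\psi$ and restrict to $\omega$. We find

$$|c_j|\,(g/\Lambda)^k\,\|\phi_j\|_{L^2(\omega)}\le2^k\mathcal O(\psi)+e^{CX}\varepsilon .$$

Hence $\|\phi_j\|_{L^2(\omega)}\le e^{(C-\theta)X}$. For large $\theta$ this contradicts (5.2), and (5.3) is proved.

*Step 3. One time interval.* Let $\varphi(t)=e^{-tH}\varphi_0$, and let $\varphi^\flat$ be its projection onto $E_\Lambda$. Put $\tau=C_4D/\Lambda$ with $C_4\ge2$. The function $F(s)=\varphi^\flat(\tau+\tau s)|_\omega$ is holomorphic for $\operatorname{Re}s>-1$, where its norm is at most $\|\varphi_0\|$. The two-constants theorem gives an absolute $\beta\in(0,1)$ such that

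$$\sup_{|s|\le1/2}\|F(s)\|\le C\|F\|_{L^2(0,1)}^\beta\|\varphi_0\|^{1-\beta}.$$

Since $\tau\Lambda\ge2D$, Cauchy's inequalities bound $\mathcal O(\varphi^\flat(\tau))$ by the left side. Moreover $\|\varphi(t)-\varphi^\flat(t)\|\le e^{-C_4D}\|\varphi_0\|$ for $t\ge\tau$. Now use (5.3) and Young's inequality, and take $C_4$ large. We obtain

$$(5.4)\qquad\|\varphi(2\tau)\|\le e^{C_5D}\|\varphi\|_{L^2((0,2\tau)\times\omega)}+e^{-D}\|\varphi_0\|,$$

with absolute constants $C_4$ and $C_5\ge1$.

*Step 4. Iteration.* We follow the method of [10] in the telescoping form of [13]. Let

$$\Lambda_0=\big\lceil C_6\,\ell^{2-2/N}(\log\ell)^9\big\rceil,\qquad\Lambda_i=\Big\lceil\Big(1+\frac1{4C_5}\Big)^i\Lambda_0\Big\rceil,$$

and let $D_i,\tau_i$ be the parameters attached to $\Lambda_i$. By the definition of $h$,

$$\log(1/h)\ge\tfrac12\Lambda^{N/(2N-2)}L^{-3-6/(N-1)} .$$

So, if $C_6$ is large and $r$ is small, $B(x_1,r/2)$ contains a test ball for every $\Lambda_i$. For small $r$ we also have

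$$D_{i+1}\le\Big(1+\frac1{2C_5}\Big)D_i,\qquad\sum_i2\tau_i\le\frac C{\log\Lambda_0}\le\frac T3 .$$

Put $t_i=T/3+\sum_{j\ge i}2\tau_j$, and let $V$ be the norm of $\varphi$ in $L^2((T/3,2T/3)\times B(x_1,r/2))$. By (5.4),

$$\|\varphi(t_i)\|\le e^{C_5D_i}V+e^{-D_i}\|\varphi(t_{i+1})\| .$$

Since $C_5D_i\le C_5D_0+\frac12\sum_{j<i}D_j$, iteration gives

$$(5.5)\qquad\|\varphi(2T/3)\|\le\|\varphi(t_0)\|\le2e^{C_5D_0}V .$$

The smoothing effect gives $\|\varphi(T)\|_{L^\infty}\le C\|\varphi(2T/3)\|$. The interior parabolic estimate gives $V\le Cr^{-N-2}\int_0^T\int_{\omega_r}|\varphi|$. By (2.1),

$$\log\mathcal C(r)\le C_5D_0+(N+2)\ell+C\le C\,\ell^{2-2/N}(\log\ell)^7 .$$

The only generic input was Theorem 3.1, whose exceptional set does not depend on $T$ or on the points $x_i$. The limit formula follows from Theorem 2.1. ∎

**Observations.** i) By (5.5) and the proof of Theorem 2.1, the same two bounds hold when the data and the controls are measured in $L^2$.

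ii) In the plane the generic cost lies between $r^{-c}$ and $r^{-C(\log\log(1/r))^7}$. For one ball at the centre of a disc with $a=0$, the cost is at least $e^{c\ell^2}$. An arbitrarily small random potential (2.2) therefore lowers the exponent from $2$ to $1$.

iii) We do not know whether the factor $(\log\ell)^7$ can be removed. The proof concerns fixed $T$ and gives no bound for the limit $T\to0$ with $r$ fixed.
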